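# Optimality of Accelerated Compressed Gradient Descent for Distributed and Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated compressed gradient methods solve a $d$-dimensional strongly convex problem on $n$ devices by uploading about $nd\sqrt{\bar\kappa}\log\frac1\epsilon$ numbers (ACGD) or $nd(1+\sqrt{\kappa/n})\log\frac1\epsilon$ numbers (ADIANA). Here $\kappa$ and $\bar\kappa$ are the local and global condition numbers. The matching lower bounds in the literature restrict the algorithm and let an adversary choose the compressor. We prove a lower bound with neither restriction, which holds already for least squares. For every $n\ge2$, every randomized protocol must upload
$$\Omega\Big(nd\Big(1+\sqrt{\min\{\bar\kappa,\kappa/n\}}\Big)\log\frac1\epsilon\Big)$$
bits, once $d$ exceeds an explicit polynomial in the other parameters. Local computation, the number of rounds and the server's messages are all unlimited. Hence the better of ACGD and ADIANA is optimal in this regime, up to word length and logarithmic factors. The hard instance is ridge regression with independent, identically distributed local data sets.

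## 1 Introduction

In federated learning, many devices fit one model to data that stay where they were collected. The links from the devices to the server are usually the slowest part of the system. The training problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where only device $i$ knows $f_i$. We study least squares, in which each $f_i$ is a quadratic and
$$\mu I\preceq\nabla^2f_i\preceq LI,\qquad \nabla^2f\preceq\bar LI.\tag{2}$$
We write
$$\kappa:=L/\mu,\qquad\bar\kappa:=\bar L/\mu,\qquad\kappa_*:=\min\{\bar\kappa,\kappa/n\}.$$
A point $\hat x$ is an *$\epsilon$-solution* if $f(\hat x)-f(x^*)\le\epsilon\,(f(0)-f(x^*))$, where $x^*$ is the minimizer.

### 1.1 Accelerated methods with compression

Li et al. (2020) combined Nesterov acceleration with unbiased compressors of relative variance $\omega$. Random sparsification is such a compressor and keeps $d/(1+\omega)$ coordinates.

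Their first method, ACGD, takes $O((1+\omega)\sqrt{\bar\kappa}\log\frac1\epsilon)$ rounds. It applies to (1) when all devices keep the same random coordinates, since compression then commutes with averaging. Its total communication does not depend on $\omega$.

Their second method, ADIANA, uses independent compressors and the variance reduction of Mishchenko et al. (2019). He et al. (2023) sharpened its analysis to
$$\widetilde O\Big(\Big(\omega+\Big(1+\frac\omega{\sqrt n}\Big)\sqrt\kappa\Big)\log\frac1\epsilon\Big)\tag{3}$$
rounds. Thus compression by a factor of $\min\{\sqrt n,\sqrt\kappa\}$ is essentially free.

Many other ways to save communication have since been developed. They include correlated compressors (Szlendak et al., 2022), compressed Hessians (Safaryan et al., 2022), shared sketches (Yue et al., 2023), and local training combined with compression (Condat et al., 2026). Least squares is a favorable setting for all of them: local subproblems can be solved exactly, and whatever is learned about a Hessian stays valid. Indeed, Ghadiri et al. (2024) make the dependence on the condition number logarithmic at an extra cost of $\widetilde O(d^2)$. For large models, however, that term dominates.

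### 1.2 Limitations of known lower bounds

One group of lower bounds restricts the method. Arjevani and Shamir (2015) count rounds for a structured class of algorithms, and Woodworth and Srebro (2016) count oracle calls. He et al. (2023) show that (3) is tight for linear-span algorithms whose compressors are chosen by an adversary. These results do not exclude a better encoding of the messages.

A second group, starting with Tsitsiklis and Luo (1987), counts bits in arbitrary protocols. The message-passing bound of Korhonen and Alistarh (2021) grows like $nd\log\frac1\epsilon$ and does not involve the condition number. Alimisis et al. (2021) single out that dependence as an open question. Vempala et al. (2020) obtain a $d^2$ term for inputs whose conditioning is unrestricted. None of these bounds contains the factor $\sqrt\kappa$ or describes how it interacts with $n$.

## 2 Contributions

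**Table 1.** Total upload for problem (1) under (2).

| Result | Type | Communication |
|---|---|---|
| ACGD (Li et al., 2020) | upper bound | $O(nd\sqrt{\bar\kappa}\log\frac1\epsilon)$ numbers |
| ADIANA (Li et al., 2020; He et al., 2023) | upper bound | $\widetilde O(nd(1+\sqrt{\kappa/n})\log\frac1\epsilon)$ numbers |
| **Theorem 1** | lower bound, all protocols | $\Omega(nd(1+\sqrt{\kappa_*})\log\frac1\epsilon)$ bits |

**Table 2.** Lower bounds on the number of rounds when $\bar\kappa=\kappa$, omitting the factor $\log\frac1\epsilon$.

| Result | Algorithms | Messages | Rounds |
|---|---|---|---|
| He et al. (2023) | linear span | worst-case $\omega$-compressors | $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ |
| **Corollary 1** | all | any $O(d/(1+\omega))$ bits | $(1+\omega)(1+\sqrt{\kappa/n})$ |

The results above leave the following question open.

> *Can any combination of coding, local computation and interaction solve a large least squares problem with substantially less communication than accelerated compressed gradient descent?*

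### 2.1 A lower bound for all protocols

Theorem 1 shows that the answer is no. It gives the joint dependence on the number of devices, the dimension, both condition numbers and the accuracy. The bound also holds on average, for a distribution in which the devices' data are independent and identically distributed (Theorem 2).

### 2.2 Optimality of ACGD and ADIANA

If only the global condition number is bounded, the cost is $\Omega(nd\sqrt{\bar\kappa}\log\frac1\epsilon)$ bits. Up to word length, this is what uncompressed accelerated gradient descent sends. So the factor $1+\omega$ in the rate of ACGD cannot be removed, even with many devices.

If only the local condition number is bounded, the cost is $\Omega(d(n+\sqrt{n\kappa})\log\frac1\epsilon)$ bits. Both terms of (3) that contain $\omega$ are therefore necessary. A method that keeps $O(\sqrt\kappa\log\frac1\epsilon)$ rounds can compress by a factor of at most $O(\min\{\sqrt n,\sqrt\kappa\})$.

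### 2.3 Technique and scope

The proof follows the conditional means of the local Hessians given the transcript. Viewing these means as martingales, and adding messages that keep the conditional variance small, are ideas of Girish et al. (2023). From the means we build an auxiliary iteration in which no device receives its own contributions. This is the cavity rule of message passing (Mézard and Montanari, 2009).

Our main step is to show that this iteration obeys an approximate conservation law under every protocol. The law yields a dual certificate against every possible output.

We assume $d/\ln d\gtrsim n^4\kappa_*^2/\epsilon$. Some assumption of this kind is needed: by the protocol of Ghadiri et al. (2024), the bound fails when $d$ is much smaller than $n\sqrt{\kappa_*}$ and $\kappa_*$ is large. We do not determine the complexity between these two thresholds.

## 3 Communication Protocols

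**Definition 1 (Protocol).** A *$B$-bit protocol* uses a public random seed and a public board, initially empty. At step $t=1,\dots,B$, the board and the seed determine a device $i_t$. This device appends one bit, which is an arbitrary measurable function of $f_{i_t}$, the board and the seed. The output $\hat x$ is a function of the final board and the seed.

Private randomness can be included in the seed. Every message of the server is a function of the board and the seed, so the model gives the server unlimited free communication.

### 3.1 Examples

**Example 1 (Compressed gradients).** Every gradient method with finitely encoded messages is a protocol. Its compressors may be biased, correlated across devices, adapted to the data, or combined with error feedback.

**Example 2 (Local and second-order methods).** Definition 1 also covers local training, exact proximal steps, device sampling, and the transmission of compressed Hessians or raw data.

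## 4 Lower Bound for Least Squares

### 4.1 The hard instance

Assume that $n$ divides $d$, and fix a unit vector $b$ and a number $\ell\ge2000$. Set
$$\rho:=\frac1n,\quad s:=1-\frac1\ell,\quad\theta:=\frac s{1-\rho},\quad\lambda:=\frac{(1-s)^2}\theta,\quad\gamma:=\frac1{1-s+\lambda}.$$
Then $s\le\theta\le2$, $\ \frac1{2\ell^2}\le\lambda\le\frac2{\ell^2}$ and $\frac\ell2\le\gamma\le\ell$.

Let $P_1,\dots,P_n$ be the orthogonal projections onto independent, uniformly random subspaces of dimension $d/n$. Device $i$ holds
$$f_i(x):=\frac n2\|P_ix\|^2+\frac\lambda2\|x\|^2-\langle b,x\rangle.\tag{4}$$
After a translation of $x$, this is a ridge regression loss with $d/n$ random orthonormal data vectors.

### 4.2 Complexity theory

In the following statements, $C$ is a sufficiently large absolute constant, $n\ge2$ and $0<\epsilon\le\frac1{100}$.

**Theorem 1.** *Let $d\ge3$ and $d/\ln d\ge Cn^4\kappa_*^2/\epsilon$. Suppose that a $B$-bit protocol returns an $\epsilon$-solution with probability at least $\frac12$ on every tuple of quadratics satisfying (2). Then*
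$$B=\Omega\Big(nd\,(1+\sqrt{\kappa_*})\log\frac1\epsilon\Big).$$

Dividing by the number of bits sent in one round gives a bound on rounds.

**Corollary 1.** *In the setting of Theorem 1, a method in which each device uploads $O(d/(1+\omega))$ bits per round needs $\Omega((1+\omega)(1+\sqrt{\kappa_*})\log\frac1\epsilon)$ rounds.*

Theorem 1 rests on an average-case statement.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. If $d\ge3$, $\ d/\ln d\ge Cn^4\ell^4/\epsilon$ and $B\le c_0\,nd\,\ell\ln\frac1\epsilon$, then every $B$-bit protocol returns an $\epsilon$-solution of the random instance (4) with probability at most $0.12$.*

### 4.3 Proof sketch

We work under the assumptions of Theorem 2 and fix the seed, so that the protocol is deterministic. The matrix norm $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. With absolute constants $C_0,C_1\ge1$ fixed in the appendix, put
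$$N:=\ell\ln\frac1\epsilon,\quad T:=\Big\lfloor\frac N{2000}\Big\rfloor,\quad v:=\frac{32C_0\ln d}d,\quad\eta^2:=C_1vn^2N^3,\quad\xi:=n\sqrt\ell\,\eta.$$
The assumption on $d$ gives $\xi^2=O(C^{-1}\epsilon\ln^3\frac1\epsilon)$. Hence $\xi/\epsilon^{1/4}$ can be made smaller than any given constant by increasing $C$. The constants hidden in $O(\cdot)$ below are absolute and do not depend on $C$.

We first enlarge the transcript so that no single linear statistic of $P_i$ is very uncertain.

**Lemma 1.** *There is a filtration $(\mathcal F_t)_{t=0}^B$, with $\mathcal F_0$ trivial and $\mathcal F_t$ determining the first $t$ bits, such that:*

1. *Given $\mathcal F_t$, the $P_i$ are independent. Step $t$ changes the conditional law of $P_{i_t}$ only.*
2. *$\operatorname{Var}(\langle E,P_i\rangle\mid\mathcal F_t)\le v\|E\|_F^2$ for all $i$, $t$ and $\mathcal F_t$-measurable matrices $E$.*
3. *With $M_i^t:=\mathbb E[P_i\mid\mathcal F_t]$ and $K_i^t:=M_i^t-\rho I$, we have $\tau:=\sum_i\mathbb E\|K_i^B\|_F^2\le8C_0B/d$.*

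Note that $0\preceq M_i^t\preceq I$ and $K_i^0=0$. Since $T\ge N/4000$, we can and do choose $c_0$ so that
$$\tau\le nT/1000.\tag{5}$$

Let $\Delta^t:=M_{i_t}^t-M_{i_t}^{t-1}$. The next lemma says that a device's updates are nearly invisible when tested on both sides by quantities that the other devices produce.

**Lemma 2.** *Fix $i$ and stopping times $\sigma\le\sigma'\le B$. For $\sigma\le t\le\sigma'$, let $A^t$ be a matrix martingale with $d$ columns and $u^t$ a martingale in $\mathbb R^d$, both constant at steps with $i_t=i$. Suppose that $\|u^t\|\le\beta$ for $t\le\sigma'$, that $\|A^t\|_F\le\alpha$ for $t<\sigma'$, and that $\mathbb E\|A^{\sigma'}\|_F^2\le\alpha^2$. Then*
$$\mathbb E\sum_{\sigma<t\le\sigma',\ i_t=i}\|A^{t-1}\Delta^tu^{t-1}\|^2\le6v\alpha^2\beta^2.$$

We now run the following iteration alongside the protocol. It is used only in the analysis.

> **Auxiliary iteration**
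>
> 1. Set $m_i^0=0$ for all $i$. Throughout, $z_i^t:=b-\theta\sum_{j\ne i}m_j^t$.
> 2. At step $t$, compute $w^t:=\Delta^tz_{i_t}^{t-1}$.
> 3. Add $w^t$ to $m_{i_t}$ and leave the other $m_j$ unchanged.

The vectors $m_i^t$ and $z_i^t$ are martingales, and $z_i$ does not move when device $i$ writes. Dropping the time index, define
$$m:=\sum_im_i,\qquad g_i:=M_iz_i,\qquad e_i:=K_iz_i-m_i,$$
$$\mathcal E_i:=z_i^\top M_iz_i,\qquad\mathcal Q_i:=\mathcal E_i-\|g_i\|^2,\qquad\mathcal W:=\sum_i\|m_i\|^2,$$
$$q:=1-\rho-(1-s^2)\mathcal W.$$
Because $P_i^2=P_i$, we have $\mathcal Q_i=\mathbb E[\|P_iz_i-g_i\|^2\mid\mathcal F_t]\ge0$. Thus $\mathcal Q_i$ measures how much of $P_iz_i$ is still unknown.

Next we divide time into epochs. Let $\sigma_\star$ be the first $t$ at which
$$\max\{\mathcal W^t,\|m^t\|^2\}>2\ell\qquad\text{or}\qquad\sum_i\|K_i^t\|_F^2>nN,\tag{6}$$
with $\sigma_\star=B$ if there is no such $t$. Set $\sigma_0=0$. During epoch $a\ge1$, call device $i$ *quiet* at time $t$ if $\|M_i^t-M_i^{\sigma_{a-1}}\|\le\frac14$. The epoch ends at the first time $\sigma_a\ge\sigma_{a-1}$ at which $\lceil n/2\rceil$ devices are not quiet, or at $\sigma_\star$ if that comes first.

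Only one $M_i$ changes per step, so at least $\lfloor n/2\rfloor\ge n/3$ devices are quiet at the end of each epoch. When discussing an epoch, we use unprimed symbols for its start and primed symbols for its end, and we put $h_j:=m_j'-m_j$.

We write $\mathrm{err}_i$ for any family of numbers with $\sum_i|\mathrm{err}_i|=O(\xi)$.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $0.9$ on which $\sigma_T=B$, neither condition in (6) ever holds, and the following statements are true.*

*(a) At all times,*
$$\sum_i\|e_i\|^2+\sum_i\langle b,m_i\rangle^2+\sum_{i<j}\langle m_i,m_j\rangle^2\le\eta^2.$$

*(b) In every epoch $a\le T$ and for all $i,j$,*
$$\|K_ih_j\|\le\eta,\qquad|\langle g_i,h_j\rangle|\le\eta,\qquad|g_i^\top(M_i'-M_i)g_i|\le\eta.$$

*(c) At all times,*
$$\mathcal E_i=\rho\big(1+\theta^2(\mathcal W-\|m_i\|^2)\big)+\mathrm{err}_i,\qquad\mathcal Q_i=(1-\rho)\mathcal E_i-\|m_i\|^2+\mathrm{err}_i,\tag{7}$$
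$$\sum_i\mathcal E_i=1+\theta s\mathcal W+O(\xi),\qquad\sum_i\mathcal Q_i=q+O(\xi).\tag{8}$$

The second identity in (8) is the conservation law. When a device reduces its own $\mathcal Q_i$, all but a fraction $1-s^2\le2/\ell$ of the reduction reappears at the other devices. We show that within one epoch the total uncertainty can be passed on only a bounded number of times. It therefore decays slowly.

**Lemma 4.** *On $\mathcal G$, we have $q^B\ge\frac12\epsilon^{1/4}-O(\xi)$.*

The remaining uncertainty limits the conditional expected objective value of every output.

**Lemma 5.** *On $\mathcal G$,*
$$b^\top\Big(\sum_iM_i^B+\lambda I\Big)^{-1}b\le\gamma\Big(1-\frac{q^B}2+O(\xi)\Big).$$

The last lemma is a standard random matrix calculation, which we include with the error bound that we need.

**Lemma 6.** *With probability at least $0.99$, $\ b^\top(\sum_iP_i+\lambda I)^{-1}b\ge\gamma(1-O(\xi))$.*

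Comparing Lemmas 5 and 6 shows that the relative error is at least about $q^B/2$. By Lemma 4, this exceeds $\epsilon$. The appendix gives all the details.

# Appendix

## A Missing Proofs

We first deduce Theorem 1 from Theorem 2. We then prove Theorem 2 from Lemmas 1–6, and finally prove the lemmas.

### A.1 Proof of Theorem 1

Multiplying all $f_i$ by the same positive constant does not change the problem, so only the ratios in (2) matter. Set $\ell:=\sqrt{\kappa_*/65}$.

**Case $\ell\ge2000$.** We may assume that $n$ divides $d$. Otherwise, use $n\lfloor d/n\rfloor\ge d/2$ coordinates and add $\frac\lambda2x_j^2$ to every $f_i$ for each spare coordinate $j$.

The local condition number of (4) is $1+n/\lambda\le1+2n\ell^2\le\kappa$.

To bound the global one, fix a unit vector $x$. The variable $d\,x^\top P_ix$ is distributed as the conditional expectation of $\sum_{j\le d/n}G_j^2$ given $G/\|G\|$, where $G\sim\mathcal N(0,I_d)$. Jensen's inequality and independence give
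$$\mathbb E\exp\Big(\frac d4\sum_ix^\top P_ix\Big)\le2^{d/2}.$$
Hence $\sum_ix^\top P_ix\ge16$ has probability at most $2^{d/2}e^{-4d}$. A union bound over a $\frac14$-net of size at most $9^d$ shows that $\|\sum_iP_i\|\le32$ with probability at least $1-4^{-d}$. On this event the global condition number is at most $1+64\ell^2\le\bar\kappa$.

The protocol therefore succeeds on (4) with probability at least $\frac12(1-4^{-d})>0.12$. Theorem 2 gives $B>c_0nd\,\ell\ln\frac1\epsilon$.

**Case $\ell<2000$.** Here $\kappa_*=O(1)$, and a standard mean estimation argument suffices. Take
$$f_i(x)=\tfrac12\|x\|^2-\sqrt n\langle b_i,x\rangle$$
with independent $b_i\sim\mathcal N(0,I_d)$. Then $x^*=n^{-1/2}\sum_ib_i\sim\mathcal N(0,I_d)$. Fix a seed for which the success probability is at least $\frac12$, and let $\Pi$ be the final board.

Given $\Pi$, the $b_i$ are independent. The entropy power inequality (Dembo et al., 1991) states that independent random vectors with densities and finite differential entropies satisfy $h(n^{-1/2}\sum_iX_i)\ge\frac1n\sum_ih(X_i)$. Applying it conditionally on $\Pi$ gives
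$$I(x^*;\Pi)\le\frac1n\sum_iI(b_i;\Pi)\le\frac{B\ln2}n.$$

Success means $\|\hat x-x^*\|^2\le\epsilon\|x^*\|^2$. This places the direction of $x^*$ in a cap of angle $\arcsin\sqrt\epsilon$ around that of $\hat x$, and such a cap has measure at most $\epsilon^{(d-1)/2}$. Fano's inequality gives $I(x^*;\Pi)\ge\frac{d-1}4\ln\frac1\epsilon-\ln2$. Thus $B=\Omega(nd\log\frac1\epsilon)$. $\square$

### A.2 Proof of Theorem 2

Let $H:=\sum_iP_i+\lambda I$ and $\bar H:=\sum_iM_i^B+\lambda I$. The output $\hat x$ is $\mathcal F_B$-measurable. By Lemma 1, $\hat x^\top H\hat x$ has conditional mean $\hat x^\top\bar H\hat x$ and conditional variance at most $nv\|\hat x\|^4$.

Since $\sqrt{nv}=O(\xi\lambda)$ and $\bar H\succeq\lambda I$, Chebyshev's inequality gives
$$\hat x^\top H\hat x\ge(1-O(\xi))\,\hat x^\top\bar H\hat x$$
with probability at least $0.99$.

With probability at least $0.88$, this event, the event $\mathcal G$ and the event of Lemma 6 all hold. Then Lemmas 4 and 5 give
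$$-2f(\hat x)=2\langle b,\hat x\rangle-\hat x^\top H\hat x\le(1+O(\xi))\,b^\top\bar H^{-1}b\le\gamma\Big(1-\frac14\epsilon^{1/4}+O(\xi)\Big).$$
On the other hand, $f(0)=0$ and $-2f(x^*)=b^\top H^{-1}b$. An $\epsilon$-solution must therefore satisfy
$$-2f(\hat x)\ge(1-\epsilon)\,b^\top H^{-1}b\ge\gamma(1-\epsilon-O(\xi)).$$
Because $\epsilon\le\frac18\epsilon^{1/4}$, the two bounds are incompatible when $C$ is large. $\square$

### A.3 Proofs of the lemmas

We use concentration of measure on $SO(d)$ (Meckes, 2019, Chapter 5), transferred to projections through the $2$-Lipschitz map $U\mapsto UP_0U^\top$. It takes the following form. There is an absolute $C_0\ge1$ such that, for $d\ge3$, a uniformly random projection $P$ of fixed rank, and any $\phi$ that is $1$-Lipschitz in the Frobenius norm,
$$\mathbb E\exp\big(\nu(\phi(P)-\mathbb E\phi(P))\big)\le\exp(C_0\nu^2/d)\qquad\text{for all }\nu\in\mathbb R.\tag{9}$$
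In particular, $\operatorname{Var}\phi(P)\le2C_0/d$.

**Proof of Lemma 1.** After device $i$ writes a bit, it makes extra announcements by the following rule. While some $E$ with $\|E\|_F=1$ has $\operatorname{Var}(\langle E,P_i\rangle\mid\text{history})>v$, choose such an $E$ as a function of the history and announce $\lfloor\langle E,P_i\rangle/\sqrt v\rfloor$. The original protocol ignores these announcements. Let $\mathcal F_t$ be generated by the history up to the last announcement following bit $t$.

Each symbol depends only on the earlier history and on one $P_i$. The inputs consistent with a history thus form a product set $\mathcal A_1\times\dots\times\mathcal A_n$, and a symbol from device $i$ changes only $\mathcal A_i$. This proves part 1.

After an announcement, $\langle E,P_i\rangle$ is confined to an interval of length $\sqrt v$, so its variance is at most $v/4$. By the law of total variance, the announcement increases $\|K_i\|_F^2$ by at least $3v/4$ in conditional expectation. Since $\sum_i\|K_i\|_F^2$ is bounded, the total number $J$ of announcements is almost surely finite, and
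$$\mathbb EJ\le\frac{4\tau}{3v}.$$
Part 2 holds at $t=0$ by (9), and at later times by the stopping rule and part 1.

For part 3, fix a final history and put $K=K_i^B$. Jensen's inequality and (9) give
$$\nu\|K\|_F^2\le\ln\mathbb E\big[e^{\nu\langle K,P_i-\rho I\rangle}\,\big|\,P_i\in\mathcal A_i\big]\le\frac{C_0\nu^2\|K\|_F^2}d+\ln\frac1{\mathbb P(\mathcal A_i)}.$$
Taking $\nu=d/(2C_0)$ yields $\|K\|_F^2\le\frac{4C_0}d\ln\frac1{\mathbb P(\mathcal A_i)}$.

Sum over $i$ and take expectations. This bounds $\tau$ by $4C_0/d$ times the entropy of the final history. That history consists of $B$ bits and $J$ announcements, each with at most $2d+2\le d^2$ possible values. Hence
$$\tau\le\frac{4C_0}d\big(B+2\ln d\cdot\mathbb EJ\big)\le\frac{4C_0B}d+\frac\tau3,$$
which proves part 3. $\square$

**Proof of Lemma 2.** For a list $Y=(Y_1,Y_2,\dots)$ of $d\times d$ matrices, define the quadratic form
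$$\mathcal V_t(Y):=\sum_j\operatorname{Var}(\langle Y_j,P_i\rangle\mid\mathcal F_t).$$
By Lemma 1, $0\le\mathcal V_t(Y)\le v\sum_j\|Y_j\|_F^2$. Let $Y^t:=A^t\otimes u^t$ be the list of outer products of the rows of $A^t$ with $u^t$, and let $V_t:=\mathcal V_t(Y^t)$. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

If $i_t=i$, then $Y^t=Y^{t-1}$, and the law of total variance gives
$$\mathbb E_{t-1}V_t=V_{t-1}-\mathbb E_{t-1}\|A^{t-1}\Delta^tu^{t-1}\|^2.$$

If $i_t\ne i$, then $\mathcal V_t=\mathcal V_{t-1}$. Let $\delta A$ and $\delta u$ be the increments at step $t$. We have
$$Y^t-Y^{t-1}=\delta A\otimes u^t+A^{t-1}\otimes\delta u,\qquad\mathbb E_{t-1}[Y^t-Y^{t-1}]=\mathbb E_{t-1}[\delta A\otimes\delta u].$$
Expanding the quadratic form gives
$$\begin{aligned}\mathbb E_{t-1}V_t-V_{t-1}&\le v\,\mathbb E_{t-1}\big[2\alpha\beta\|\delta A\|_F\|\delta u\|+(\beta\|\delta A\|_F+\alpha\|\delta u\|)^2\big]\\&\le3v\,\mathbb E_{t-1}\big[\beta^2\|\delta A\|_F^2+\alpha^2\|\delta u\|^2\big].\end{aligned}$$

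Now sum over $\sigma<t\le\sigma'$. Use $V_{\sigma'}\ge0$, $\ V_\sigma\le v\beta^2\|A^\sigma\|_F^2$ and the orthogonality of martingale increments. The quantity in the lemma is then at most
$$3v\beta^2\,\mathbb E\|A^{\sigma'}\|_F^2+3v\alpha^2\,\mathbb E\|u^{\sigma'}\|^2\le6v\alpha^2\beta^2.\qquad\square$$

**Proof of Lemma 3.** We establish (a)–(c) up to time $\sigma_\star$, and then show that $\sigma_T=\sigma_\star=B$.

*Step 1: a priori bounds.* For $t<\sigma_\star$ we have $\|z_i\|\le1+2(\|m\|+\|m_i\|)=O(\sqrt\ell)$. Since $\|\Delta^{t+1}\|\le1$, also $\|w^{t+1}\|=O(\sqrt\ell)$. Hence, up to and including time $\sigma_\star$,
$$\|z_i\|,\ \|g_i\|,\ \|m\|,\ \sqrt{\mathcal W}=O(\sqrt\ell).\tag{10}$$

*Step 2: parts (a) and (b).* Let $X^t$ be the vector that collects all $e_i$, $\langle b,m_i\rangle$ and $\langle m_i,m_j\rangle$ with $i<j$. Then $X^0=0$.

Consider a step with $i_t=i$. The vector $e_i$ does not change, while $e_j$ changes by $-\theta K_jw^t$ for $j\ne i$. The inner products that involve $m_i$ change by $\langle b,w^t\rangle$ and $\langle m_j,w^t\rangle$. Thus $X$ is a martingale with
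$$\|X^t-X^{t-1}\|\le2\|A_i^{t-1}w^t\|,$$
where $A_i$ stacks the row $b^\top$, the rows $m_j^\top$ and the matrices $K_j$ for $j\ne i$.

By (5), (6) and (10), Lemma 2 applies to $A_i$ and $z_i$ on $[0,\sigma_\star]$, with $\alpha^2=O(nN)$ and $\beta^2=O(\ell)$. Summing over $i$ gives
$$\mathbb E\|X^{\sigma_\star}\|^2=O(vn^2N\ell).$$

Now fix an epoch. Let $A$ stack all $K_i$ and $g_i^\top$, frozen at the start of the epoch. The vector $Ah_j$ is the sum of the martingale differences $Aw^t$ over the steps of device $j$ in this epoch. Lemma 2 applies to $A$ and $z_j$ with the same orders of $\alpha$ and $\beta$, so
$$\sum_j\mathbb E\|Ah_j\|^2=O(vn^2N\ell).$$
Part 2 of Lemma 1, with $E=g_ig_i^\top$, gives
$$\sum_i\mathbb E\big(g_i^\top(M_i'-M_i)g_i\big)^2=O(vn\ell^2).$$

There are $T\le N$ epochs and $\ell\le N$, so all these expectations sum to $O(vn^2N^3)$. Choose $C_1$ large. Doob's and Markov's inequalities then show that, with probability at least $0.95$, (a) holds up to time $\sigma_\star$ and (b) holds.

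*Step 3: part (c).* By (a) and the Cauchy–Schwarz inequality, the absolute values of the pairwise inner products of $b,m_1,\dots,m_n$ sum to at most $n\eta$. Consequently,
$$\|m\|^2=\mathcal W+O(n\eta),\qquad\|b-\theta m\|^2=1+\theta^2\mathcal W+O(n\eta),\tag{11}$$
$$\|z_i\|^2=1+\theta^2(\mathcal W-\|m_i\|^2)+O(n\eta),\qquad\sum_i|\langle z_i,m_i\rangle|=O(n\eta).$$
We have $g_i=\rho z_i+m_i+e_i$. By (a) and (10), the inner product of $e_i$ with $z_i$, $m_i$ or itself is $O(\sqrt\ell\,\eta)=O(\xi/n)$. Therefore
$$\mathcal E_i=\langle z_i,g_i\rangle=\rho\|z_i\|^2+\mathrm{err}_i,\qquad\|g_i\|^2=\rho^2\|z_i\|^2+\|m_i\|^2+\mathrm{err}_i.$$
This proves (7). Summing over $i$ and using $\theta(1-\rho)=s$ proves (8).

*Step 4: the stopping times.* Since $\mathcal Q_i\ge0$ and $1-s^2\ge1/\ell$, identity (8) gives $\mathcal W\le\ell(1+O(\xi))$. With (11), this rules out the first condition in (6), including at time $\sigma_\star$. By Doob's inequality and (5), the second condition occurs with probability at most $\tau/(nN)\le0.001$.

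If $\sigma_T<\sigma_\star$, then each of the first $T$ epochs ends with at least $n/2$ devices that are not quiet. In that case
$$\sum_{a\le T}\sum_i\|M_i^{\sigma_a}-M_i^{\sigma_{a-1}}\|_F^2\ge\frac{nT}{32}.$$
The left side has expectation at most $\tau$, so by (5) this has probability at most $0.032$. The three failure probabilities sum to less than $0.1$. $\square$

**Proof of Lemma 4.** Fix an epoch and a device $i$ that is quiet at its end. Put
$$\delta:=g_i'-g_i=h_i-\rho\theta\sum_{j\ne i}h_j+(e_i'-e_i).$$
Parts (a) and (b) of Lemma 3, together with (10) and $\|K_i\|\le1$, give
$$\|K_i\delta\|\le5\eta,\qquad|\langle g_i,\delta\rangle|=O(\sqrt\ell\,\eta),\qquad\|\delta\|=O(\sqrt\ell).$$
Since $\rho\le\frac12$ and the device is quiet,
$$\delta^\top M_i'\delta=\rho\|\delta\|^2+\delta^\top(M_i'-M_i)\delta+\delta^\top K_i\delta\le\frac34\|\delta\|^2+\mathrm{err}_i.$$

At any time, $g_i^\top(I-M_i)g_i=z_i^\top M_i^2(I-M_i)z_i\le\mathcal Q_i$. Using $I-M_i'\succeq0$ and the last bound in (b), we obtain
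$$\begin{aligned}\frac14\|\delta\|^2&\le\delta^\top(I-M_i')\delta+\mathrm{err}_i\\&\le2g_i'^\top(I-M_i')g_i'+2g_i^\top(I-M_i')g_i+\mathrm{err}_i\\&\le2\mathcal Q_i'+2\mathcal Q_i+\mathrm{err}_i.\end{aligned}$$
Since $\mathcal E_i=\mathcal Q_i+\|g_i\|^2$, it follows that
$$\mathcal E_i'-\mathcal E_i=\mathcal Q_i'-\mathcal Q_i+\|\delta\|^2+2\langle g_i,\delta\rangle\le9\mathcal Q_i'+7\mathcal Q_i+\mathrm{err}_i.\tag{12}$$

Eliminating $\|m_i\|^2$ from (7) gives, at any time,
$$\rho(1+\theta^2\mathcal W)=\big(1+\rho(1-\rho)\theta^2\big)\mathcal E_i-\rho\theta^2\mathcal Q_i+\mathrm{err}_i.$$
Here $\rho(1-\rho)\theta^2\le1$ and $\rho\theta^2\le2$. Subtract this identity at the two ends of the epoch and use (12):
$$\rho\theta^2(\mathcal W'-\mathcal W)\le18\mathcal Q_i'+16\mathcal Q_i+\mathrm{err}_i.$$

Suppose that $\mathcal W'\ge\mathcal W$, so that $q'\le q$. Summing over the quiet devices, of which there are at least $n/3$, and using (8) gives
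$$\frac{\theta^2}3(\mathcal W'-\mathcal W)\le34q+O(\xi).$$
As $\theta^2\ge0.99$, there is an absolute constant $C_2$ with
$$\mathcal W'-\mathcal W\le125(q+C_2\xi).$$
By (8), we may take $C_2$ so large that $q+C_2\xi\ge0$ at all times. The last inequality then also holds when $\mathcal W'<\mathcal W$.

Since $1-s^2\le2/\ell$, we conclude that
$$q'+C_2\xi\ge\Big(1-\frac{250}\ell\Big)(q+C_2\xi).$$
Finally, $q^0=1-\rho\ge\frac12$, $\ \sigma_T=B$, and $(1-250/\ell)^T\ge e^{-500T/\ell}\ge\epsilon^{1/4}$. Iterating over the $T$ epochs proves the lemma. $\square$

**Proof of Lemma 5.** All quantities are taken at time $B$. Suppose that $b=\sum_iM_ip_i+\lambda p_0$ for some vectors $p_0,\dots,p_n$. Completing the square in each term gives
$$b^\top\bar H^{-1}b=\max_x\{2\langle b,x\rangle-x^\top\bar Hx\}\le\sum_ip_i^\top M_ip_i+\lambda\|p_0\|^2.\tag{13}$$

Let $e:=\sum_ie_i$. Since $\rho\sum_iz_i=b-sm$, we have $\sum_iM_iz_i=b+(1-s)m+e$. Using $\lambda\theta=(1-s)^2$ and $\gamma(1-s+\lambda)=1$, we see that
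$$p_i:=\gamma(1-s)z_i,\qquad p_0:=\gamma\Big(b-\theta m-\frac{1-s}\lambda e\Big)$$
form such a decomposition. The right side of (13) equals
$$\gamma^2\Big[(1-s)^2\sum_i\mathcal E_i+\lambda\|b-\theta m\|^2-2(1-s)\langle b-\theta m,e\rangle+\theta\|e\|^2\Big].$$

We have $\|e\|\le\sqrt n\,\eta$ and $\gamma\le\ell$. The two terms containing $e$ therefore contribute $\gamma\cdot O(\sqrt{n\ell}\,\eta+n\ell\eta^2)=O(\gamma\xi)$. By (8) and (11), the other two contribute $O(\gamma\xi)$ plus
$$\begin{aligned}&\gamma^2\big[(1-s)^2(1+\theta s\mathcal W)+\lambda(1+\theta^2\mathcal W)\big]\\&\qquad=\gamma^2\big[(1-s)^2+\lambda+(1-s)\theta(1-\rho-q)\big]\\&\qquad=\gamma\big(1-(1-s)\theta\gamma\,q\big).\end{aligned}$$
The coefficient $(1-s)\theta\gamma=\theta/(1+\lambda\ell)$ lies in $[\frac12,2]$, and $q\ge-O(\xi)$. The lemma follows. $\square$

**Proof of Lemma 6.** Let $R:=H^{-1}$, $\ u:=\frac1d\operatorname{tr}R$ and $a_i:=\frac1d\operatorname{tr}(RP_i)$. Then $\sum_ia_i=1-\lambda u$.

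Fix $i$. Given the projections, draw independent uniform unit vectors $x$ in the range of $P_i$ and $y$ in its kernel. Let $x_\varphi:=x\cos\varphi+y\sin\varphi$, and replace $P_i$ by $P_i-xx^\top+x_\varphi x_\varphi^\top$. This is again a uniformly random projection, independent of the others. Hence $\mathbb E\ln\det H$ does not depend on $\varphi$. Its second derivative at $\varphi=0$ vanishes, which gives
$$\mathbb E\big[y^\top Ry-x^\top Rx-(x^\top Rx)(y^\top Ry)\big]=\mathbb E(x^\top Ry)^2\ge0.$$

The conditional means of $x^\top Rx$ and $y^\top Ry$ are $a_i/\rho$ and $(u-a_i)/(1-\rho)$. Multiplying by $\rho(1-\rho)$ gives $\mathbb E[\rho u-a_i-a_iu+a_i^2]\ge0$. Summing over $i$, we obtain
$$\mathbb E\Big[\lambda u^2+\lambda u-1+\sum_ia_i^2\Big]\ge0.\tag{14}$$

By the resolvent identity, $u$ and $a_i$ are $O(\lambda^{-2}d^{-1/2})$-Lipschitz in each $P_j$. The Efron–Stein inequality and (9) bound their variances by $O(n\ell^8/d^2)=O(\xi^4/n)$. By symmetry, $\mathbb Ea_i=\rho(1-\lambda\mathbb Eu)$. Thus (14) implies $\psi(\mathbb Eu)\ge-O(\xi^4)$, where
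$$\psi(t):=\lambda t^2+\lambda t-1+\rho(1-\lambda t)^2.$$

The function $\psi$ is convex and $\psi(0)\le-\frac12$. The identities $1-\lambda\gamma=(1-s)\gamma$ and $s\lambda=(1-\rho)(1-s)^2$ give $\psi(\gamma)=0$. Hence $\psi(t)\le-\frac12(1-t/\gamma)$ on $[0,\gamma]$, and so $\mathbb Eu\ge\gamma(1-O(\xi))$.

The law of $R$ is rotation invariant, so $\mathbb E(b^\top Rb-u)^2\le2\lambda^{-2}/d=O(\xi^2)$. Together with the bound on $\operatorname{Var}u$, Chebyshev's inequality gives $b^\top Rb\ge\mathbb Eu-O(\xi)$ with probability at least $0.99$. Since $\gamma\ge1$, the lemma follows. $\square$
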